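# Irregular Solutions for a Family of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## 1. – Introduction.

Brézis and Stampacchia [2] proved $W^{3,p}_{\rm loc}$ regularity, for every finite $p$, for fourth order variational inequalities with bounds on the Laplacian. Stampacchia then asked whether $W^{r+1,p}$ is the right level of regularity for inequalities of order $2r$. Torelli [10] gave a positive answer for a family of such problems.

To recall his result, let $\Omega\neq\emptyset$ be a bounded open set of $\mathbf R^n$, $n\ge2$. Let $\Lambda=\Lambda(\partial)$, where $\Lambda(\xi)$ is a form of degree $2m$ which is positive for $\xi\ne0$. Consider a symmetric bilinear form with real constant coefficients

$$a(u,v)=\sum_{|i|=|j|=2m}a_{ij}\int_\Omega\partial^iu\,\partial^jv\,dx,\qquad A(\xi)=\sum a_{ij}\xi^{i+j}>0\quad(\xi\neq0),$$

and put $A=A(\partial)$. Given constants $-\infty<\alpha<0<\beta\le+\infty$, put

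$$K=\{v\in H_0^{2m}(\Omega):\alpha\le\Lambda v\le\beta\}.$$

For $f\in H^{-2m}(\Omega)$ there is exactly one solution of

$$u\in K;\qquad a(u,v-u)\ge\langle f,v-u\rangle,\quad\forall v\in K.\tag{1.1}$$

Theorem 4.1 of [10] gives the following:

*if $a(u,v)=\int\Lambda u\,\Lambda v$, $\beta<+\infty$ and $f$ is bounded, then $\Lambda u\in W^{1,\infty}_{\rm loc}$ and $u\in W^{2m+1,p}_{\rm loc}$ for every finite $p$.*

The setting of [10] contains a second operator $\Lambda_2$, which serves to change the scalar product, but that theorem takes $\Lambda_2$ to be the identity. Problem (1.1) corresponds to the Fourier multiplier $\Lambda_2=A(\xi)/\Lambda(\xi)^2$, which defines an equivalent scalar product in $L^2(\Omega)$. How much of the regularity survives this change?

We show that, in general, only slightly more than $H^{2m+1}_{\rm loc}$ survives.

1. There is $p_0>2$, depending on $A$ and $\Lambda$, such that $f\in W^{1-2m,p}$ implies $u\in W^{2m+1,p}_{\rm loc}$ for $2\le p<p_0$ (Theorem 5.1).
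2. Torelli's conclusion can fail **in the plane**, with $\Lambda=\Delta^2$, finite $\beta$ and $f\in C_c^\infty$ (Theorem 5.2).
3. With finite $\beta$ and $f\in C_c^\infty$, the function $\Lambda u$ can be **discontinuous**. This happens in $\mathbf R^6$ for an explicit fourth order problem with $\Lambda=\Delta$, and in $\mathbf R^4$ for a suitable order (Theorem 5.2).
4. In $\mathbf R^4$, when the order and the form are allowed to vary, $p_0$ can be arbitrarily close to $2$. If $\beta=+\infty$, this happens with $f\in C_c^\infty$ (Theorem 5.3).

The closest earlier work concerns the form $\int Lu\,\Delta v$, with $L$ of second order and a one-sided constraint. The problem then reduces to a Bellman equation with two operators, which Brézis and Evans [1] treated as a variational inequality. Its solutions are always $C^{2,\sigma}$ for some $\sigma>0$. Caffarelli, De Silva and Savin [3] proved that in the plane they are $C^{2,1}$. Fernández-Real [4] recently found, in higher dimension, homogeneous solutions of degree $2+\sigma$ with $0<\sigma<1$; these already exclude a Lipschitz estimate for general forms. By [1] and [3], the Bellman equation can produce neither a planar counterexample nor a discontinuity.

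As in [3] and [4], we pass through a homogeneous two-phase problem. Section 2 provides the multiplier, and Section 3 turns a homogeneous solution into a solution of (1.1). The homogeneous solutions are constructed in Section 4, and the theorems are deduced in Section 5.

## 2. – Preliminaries.

For finite $\beta$ the next statement is essentially contained in [10]. We give a proof which also covers $\beta=+\infty$.

**LEMMA 2.1.** *If $u$ solves (1.1) and $U=\Lambda u$, there is $V\in L^2_{\rm loc}(\Omega)$ such that*

$$\Lambda V=Au-f,\qquad V\ge0\ \text{ where }U<\beta,\qquad V\le0\ \text{ where }U>\alpha.\tag{2.1}$$

*Conversely, if $u\in K$ and (2.1) holds with $V\in L^2(\Omega)$, then $u$ solves (1.1).*

PROOF. The converse follows from $a(u,v-u)-\langle f,v-u\rangle=(V,\Lambda v-U)\ge0$.

For the direct part, note that $M=\Lambda(H_0^{2m})$ is closed in $L^2(\Omega)$ and $M^\perp=\{z\in L^2:\Lambda z=0\}$. Choose $V_0\in L^2$ with $\Lambda V_0=Au-f$. Put $\beta'=\min(\beta,|U|+1)$, $C=\{W:\alpha\le W\le\beta'\}$ and

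$$g_z(x)=\max_{\alpha\le t\le\beta'(x)}(V_0+z)(x)\,(U(x)-t)\ge0.$$

The function $(V_0+z,U-W)$ is continuous and affine in each variable, and $C$ is convex and weakly compact. The minimax theorem [8] therefore allows us to exchange $\inf_z$ and $\max_W$. By (1.1),

$$\inf_{z\in M^\perp}\int g_z=\max_{W\in C\cap M}(V_0,U-W)=0.$$

With $\delta=\min(-\alpha,\beta,1)$ we have $g_z\ge(V_0+z)U+\delta|V_0+z|$. Since $(z,U)=0$, a minimizing sequence is bounded in $L^1$. By elliptic estimates, a subsequence converges locally uniformly to some $z$ with $\Lambda z=0$. Fatou's lemma gives $g_z=0$ a.e., and $V=V_0+z$ satisfies (2.1).

## 3. – A localization procedure.

Let $\gamma>-n/2$. A *conic pair of degree $\gamma$* consists of two nonnegative functions $U,V$, homogeneous of degree $\gamma$ and continuous off the origin, with the following properties.

- $UV=0$ and $AU=\Lambda^2V$ in $\mathcal D'(\mathbf R^n)$.
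- The set $\Sigma=\{x\ne0:U=V=0\}$ is a nonempty analytic hypersurface, with $\{U>0\}$ on one side and $\{V>0\}$ on the other.
- Each of the two functions extends analytically across $\Sigma$ from its own side, with nonzero normal derivative.

**LEMMA 3.1.** *Given a conic pair, there are $\tilde w\in H^{4m}(\mathbf R^n)$ and $\tilde U,\tilde V$, all supported in $\bar B_1$, such that $0\le\tilde U\le U$ and $0\le\tilde V\le V$, with $\tilde U=U$ and $\tilde V=V$ in $B_{1/2}$, and such that the functions*

$$g_1=\Lambda^2\tilde w-\tilde U,\qquad g_2=A\tilde w-\tilde V\tag{3.1}$$

*belong to $C^\infty(\mathbf R^n)$.*

PROOF. Solve $\Lambda^2w=U$ in $B_2$. Then $w\in H^{4m}_{\rm loc}$, and $Aw-V$ is smooth because $\Lambda^2(Aw-V)=0$.

Let $\chi$ be the indicator of $\{U>0\}$ and $d$ the distance from $\Sigma$. Near $\Sigma\cap\{1/2\le|x|\le1\}$, the Cauchy–Kovalevskaya theorem gives a function $J$ with zero Cauchy data on $\Sigma$ such that $\Lambda^2J$ is the analytic extension of $U$. Then $J$ vanishes to order $4m+1$ on $\Sigma$ and $\Lambda^2(\chi J)=U$. Hence $w-\chi J$ is smooth there.

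With $r=|x|$, let $\eta=1$ for $r\le1/2$, $\eta=0$ for $r\ge1$, and in between

$$\eta=\Big(1+\exp\Big(\frac1{1-r}-\frac1{r-1/2}\Big)\Big)^{-1},\qquad s=(1-r)(r-1/2).$$

For $|i|\ge1$ we have $|\partial^i\eta|\le C_i\,\eta(1-\eta)s^{-2|i|}$. So the commutators $R_1=[\Lambda^2,\eta]J$ and $R_2=[A,\eta]J$ are bounded by $C\eta(1-\eta)s^{-8m}d^2$.

In the annulus let $\vartheta=\vartheta_0(d/(\varepsilon s^{8m}))$, where $\vartheta_0\in C_c^\infty(-1,1)$ equals $1$ near $0$. Put

$$\tilde w=\eta w,\qquad\tilde U=\eta U+\chi\vartheta R_1,\qquad\tilde V=\eta V-(1-\chi)\vartheta R_2.$$

Near $\Sigma$ we have $U+V\ge cd$. For small $\varepsilon$ it follows that $|\vartheta R_i|\le\eta(1-\eta)(U+V)$, which gives the required inequalities.

Near $\Sigma$, the functions $g_1$ and $g_2$ differ by smooth functions from $\chi(1-\vartheta)R_1$ and $-(1-\chi)(1-\vartheta)R_2$. These are smooth in the open annulus. They are flat on its boundary, since the derivatives of $\vartheta$ grow only like powers of $1/s$. Elsewhere the smoothness of $g_1,g_2$ is clear.

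**LEMMA 3.2.** *Let $\tilde w\in H^{4m}$ and $\tilde U,\tilde V\in L^2$ be supported in $\bar B_1$, with $\tilde U,\tilde V\ge0$ and $\tilde U\tilde V=0$. If $\beta<+\infty$, assume that $\tilde U$ is bounded. Suppose that the functions (3.1) are smooth (resp. belong to $W^{1,p}$, $2\le p<\infty$).*

*Then there is $f\in C_c^\infty(\Omega)$ (resp. $f\in W^{1-2m,p}(\Omega)$) for which the solution of (1.1) satisfies*

$$\Lambda u(x)=\alpha+\varepsilon\tilde U\big((x-x_0)/\rho\big)$$

*in a ball $B_\rho(x_0)\Subset\Omega$, with $\varepsilon>0$.*

PROOF. Choose $\varepsilon>0$ with $\varepsilon\tilde U\le\beta-\alpha$, and $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta=1$ in $B_1$. Let $\Gamma$ be a fundamental solution of $\Lambda$ with $\partial^i\Gamma=O(|x|^{2m-n-|i|}\log|x|)$ at infinity. Put

$$\varphi=\zeta(x/R)\,\Gamma*(\alpha\zeta-\varepsilon g_1),\qquad u=\varphi+\varepsilon\Lambda\tilde w.$$

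For large $R$ we have $\Lambda u=\alpha\zeta+\varepsilon\tilde U+e$, where $e$ is supported away from $\operatorname{supp}\zeta$ and $|e|\le CR^{-n}\log R$. Hence $\alpha\le\Lambda u\le\beta$.

Relation (2.1) holds with $V=\varepsilon\tilde V$ and $f=A\varphi+\varepsilon\Lambda g_2$, and this $f$ has the stated regularity. All these functions have compact support. After the change $u\mapsto\rho^{2m}u((x-x_0)/\rho)$ the supports lie in $\Omega$, and Lemma 2.1 applies.

## 4. – Conic pairs.

**a)** The first pair is explicit. Let $\omega$ be the root of $\tan\omega=\omega$ in $(\pi,3\pi/2)$, and put $b=\tan(\omega/4)$. Write the points of $\mathbf R^6$ as $(y,z)\in\mathbf R^3\times\mathbf R^3$.

**LEMMA 4.1.** *In $\mathbf R^6$ there is a conic pair of degree $0$ for $\Lambda=\Delta$ and $A=(\Delta_y+b^4\Delta_z)^2$.*

PROOF. Put

$$\Phi(t)=(1+b^2)\,t\arctan b-(1+b^2t^2)\arctan bt\quad(0\le t\le1),\qquad\Phi(t)=0\quad(t>1).$$

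This function is strictly concave on $[0,1]$ and vanishes at both ends. With $\rho=|y|$, $s=|z|$ and $t=\rho/s$, let

$$U(y,z)=\Phi(t)/t,\qquad V(y,z)=U(z,y).$$

Since $\Phi(t)/t$ is analytic in $t^2$ near $0$, these functions have all the required properties except possibly the equation.

Multiplication by $\rho s$ transforms $\Delta_y,\Delta_z$ into $\partial_\rho^2,\partial_s^2$. Moreover, for every quartic form $P$,

$$P(\partial_\rho,\partial_s)\,[s^2\Phi(\rho/s)]=s^{-2}\big(P(1,-t)\Phi'''\big)',$$

as one checks on monomials $P$. With $P_0(t)=(1+b^2t^2)^2$ and $\tau=\log t$, we obtain

$$(\Delta_y+b^2\Delta_z)^2U=(\rho s)^{-2}\,dH/d\tau,\qquad H=P_0\Phi'''.\tag{4.1}$$

On $(0,1)$ we have $H=-4b^3$. Since $\delta'(t-1)=\delta'(\tau)+\delta(\tau)$, the singular part of $H$ is $c_1\delta'(\tau)+c_0\delta(\tau)$, where

$$c_0=\big[(P_0'-P_0)\Phi'-P_0\Phi''\big](1^-)=(1+b^2)\big[b-b^3-(1-6b^2+b^4)\arctan b\big].$$

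The formula for $\tan(4\arctan b)$ and the choice of $b$ give $c_0=0$.

Thus (4.1) is even in $\tau$, that is, invariant under the exchange of $y$ and $z$. Consequently

$$(\Delta_y+b^2\Delta_z)^2U=(b^2\Delta_y+\Delta_z)^2V$$

off the origin. The difference of the two sides is homogeneous of degree $-4>-6$, so it has no part concentrated at the origin. It remains to substitute $y=by'$ and to divide $U$ by $b^4$.

**b)** The other pairs come from an equation on the circle. Let $0<\sigma\le1$ and put

$$\mathcal De^{ij\theta}=\lambda_je^{ij\theta},\qquad\lambda_j=\frac{\Gamma((j+2+\sigma)/2)}{\Gamma((j-\sigma)/2)},\quad\lambda_{-j}=(-1)^j\lambda_j\quad(j\ge0).$$

Then $(j-\sigma)\lambda_{j+2}=(j+2+\sigma)\lambda_j$ for all $j\in\mathbf Z$. By the classical formula for homogeneous distributions [5], the Fourier transform of $r^\sigma\phi(\theta)$ at $\xi=|\xi|(-\sin\theta,\cos\theta)\neq0$ is $2^{2+\sigma}\pi|\xi|^{-2-\sigma}\mathcal D\phi(\theta)$.

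**LEMMA 4.2.** *Let $n=2$ and $\mu(\theta)=A(-\sin\theta,\cos\theta)$. If $\phi,\psi$ are continuous and*

$$\mathcal D\psi=\mu\,\mathcal D\phi,\tag{4.2}$$

*then $A(r^\sigma\phi)=\Delta^{2m}(r^\sigma\psi)$ in $\mathcal D'(\mathbf R^2)$. On an arc where one of the two functions vanishes, the other extends analytically beyond the endpoints.*

PROOF. The difference of the two sides has Fourier transform supported at $0$. It is therefore a polynomial, homogeneous of negative degree, and so it vanishes. On an arc as in the statement, the other function solves a nonsingular linear ordinary differential equation with analytic coefficients.

**c)** We now treat the plane. Put $Q(\xi)=3\xi_1^2\xi_2-\xi_2^3$.

**LEMMA 4.3.** *For every $\sigma<1$ sufficiently close to $1$ there is $\varepsilon\in(0,1)$ such that, in $\mathbf R^2$, there is a conic pair of degree $\sigma$ for $\Lambda=\Delta^2$ and $A(\xi)=\varepsilon|\xi|^8+(1-\varepsilon)|\xi|^2Q(\xi)^2$.*

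PROOF. Here $\mu=\varepsilon+(1-\varepsilon)\cos^23\theta$. We work with real, even, $2\pi/3$-periodic functions, and $\langle\cdot\rangle$ denotes the mean value.

*Step 1: an auxiliary problem.* For $\sigma<1$, equation (4.2) reads $\psi=T\phi$, where

$$T\phi=\frac{1+\varepsilon}2\phi+\frac{1-\varepsilon}2\operatorname{Re}\sum_{j\in3\mathbf Z}s_j\phi_je^{i(j+6)\theta},\qquad s_j=\frac{(j-\sigma)(j+2-\sigma)(j+4-\sigma)}{(j+2+\sigma)(j+4+\sigma)(j+6+\sigma)}.$$

Note that $s_{-3}=-1$. Replacing this coefficient by $+1$, we obtain

$$\tilde T\phi=T\phi+(1-\varepsilon)\langle\phi\cos3\theta\rangle\cos3\theta.$$

The operator $S=\tilde T-\mu$ maps $H^k$ into $H^{k+1}$, and depends continuously in norm on $\varepsilon$ and on $\sigma\in[1/2,1]$. For $\sigma=1$ we have $s_j=(j^2-1)/((j+6)^2-1)$ when $j\neq-3$. Hence

$$\ell\tilde T=\mu\ell\quad\text{for }\sigma=1,\qquad\text{where }\ell=d^2/d\theta^2+1.$$

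For $\kappa\in\{0,1\}$ consider the problem

$$\tilde T\phi-\psi=\tfrac\kappa8\cos3\theta,\qquad\phi,\psi\ge0,\quad\phi\psi=0.\tag{4.3}$$

In terms of $W=\mu\phi-\psi$, it reads $W+S(W^+/\mu)=\frac\kappa8\cos3\theta$. Applying this identity twice shows that a family of solutions bounded in $L^2$ is bounded in $H^2$, hence relatively compact in $C^1$, provided $\varepsilon$ stays away from $0$. A solution with $\kappa=1$ satisfies $T\phi=\psi$ exactly when

$$N:=8(1-\varepsilon)\langle\phi\cos3\theta\rangle=1.$$

*Step 2: the solutions for $\sigma=1$.* In this case (4.3) gives

$$\mu\ell\phi-\ell\psi=-\kappa\cos3\theta.$$

Both $\cos3\theta$ and $\cos3\theta/\mu$ have mean zero. So if one of $\phi,\psi$ vanishes identically, the other has mean zero and vanishes too. Therefore each component of $\{\phi>0\}$ is an arc of length at most $2\pi/3<\pi$. Testing with the first Dirichlet eigenfunction of that arc, we see that $\ell\phi<0$ somewhere on it. The same holds for $\psi$.

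For $\kappa=0$ it follows that $\phi=\psi=0$.

For $\kappa=1$, every component of $\{\phi>0\}$ meets $\{\cos3\theta>0\}$, and every component of $\{\psi>0\}$ meets $\{\cos3\theta<0\}$. By symmetry there is then $\theta_0\in(0,\pi/3)$ such that $\psi=0$ on $[0,\theta_0]$ and $\phi=0$ on $[\theta_0,\pi/3]$. On $[0,\theta_0)$ we find

$$\Big(\frac\phi{\cos\theta}\Big)'=-\frac{I(\theta)}{\cos^2\theta},\qquad I(\theta)=\int_0^\theta\frac{\cos t\cos3t}{\mu(t)}\,dt.$$

For $\pi/6\le\theta\le\pi/3$, reflection about $\pi/6$ gives

$$I(\theta)=\int_0^{\pi/3-\theta}\frac{\cos t\cos3t}{\mu}\,dt+\int_{\pi/3-\theta}^{\pi/6}\frac{\sin(\pi/6-t)\cos3t}{\mu}\,dt.\tag{4.4}$$

Thus $I>0$ on $(0,\pi/3]$. The same computation, with $\mu=1$, applies to $\psi(\pi/3-\theta)$. So $\theta_0$ is the only zero of $W$ in $[0,\pi/3]$, and it is simple. With $\theta_1=\pi/3-\theta_0$, the continuity of $W'$ means that

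$$\mu(\theta_0)\frac{I(\theta_0)}{\cos\theta_0}=h(\theta_1),\qquad h(\theta):=\int_0^\theta\frac{\cos t\cos3t}{\cos\theta}\,dt=\frac{\sin\theta+\sin3\theta}4.\tag{4.5}$$

*Step 3: the limit $\varepsilon\to0$, for $\sigma=\kappa=1$.* If $\theta_0<\pi/6$, the left side of (4.5) is at most $h(\theta_0)<h(\theta_1)$, because $\mu$ is nonincreasing on $[0,\pi/6]$. Hence $\theta_0\ge\pi/6$.

Take any sequence of solutions with $\varepsilon\to0$ along which $\theta_0$ converges. The limit is not $\pi/3$, since then $h(\theta_1)\to0$ while (4.4) keeps the left side of (4.5) away from zero. Nor is it $\pi/6$. Indeed, in (4.4) the second integrand is bounded, and $\mu(\theta_0)$ times the first integral would tend to zero by dominated convergence, whereas $h(\pi/6)>0$.

Now use $8\langle\phi\cos3\theta\rangle=-\langle\ell\phi\cos3\theta\rangle$, taking into account the Dirac mass of $\ell\phi$ at $\theta_0$:

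$$N=\frac{3(1-\varepsilon)}\pi\left[\int_0^{\theta_0}\frac{\cos^23\theta}\mu\,d\theta+\frac{h(\theta_1)\cos3\theta_1}{\mu(\theta_0)}\right]\longrightarrow\frac3\pi\left[\theta_0+\frac{h(\theta_1)}{\cos3\theta_1}\right].$$

The limit exceeds $1$, because $h(\theta_1)>\theta_1\cos3\theta_1$ for $0<\theta_1<\pi/6$. We can thus fix $\varepsilon_0\in(0,1)$ for which every solution has $N>1$.

*Step 4: continuation.* Let $\kappa=1$ and $\varepsilon_0\le\varepsilon\le1$. For $\sigma$ near $1$ the solutions of (4.3) are uniformly bounded. Otherwise, after normalization, they would converge to a nonzero solution with $\sigma=1$ and $\kappa=0$. By compactness in $C^1$, for $\sigma$ near $1$ every solution $W$ changes sign and has only simple zeros, and $N>1$ when $\varepsilon=\varepsilon_0$.

Fix such a $\sigma<1$. For $\varepsilon=1$ we have $S=0$ and $N=0$. We apply the Leray–Schauder theorem [6]: if a completely continuous homotopy starts from a constant map and its fixed points are bounded, then they contain a connected set joining the two ends of the parameter interval. On this set $N$ takes the value $1$. By Lemma 4.2, $(r^\sigma\phi,r^\sigma\psi)$ is the required pair.

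**d)** In four dimensions we first choose the solution, and then the operator.

**LEMMA 4.4.** *For every $\gamma\in(-1,0]$ there are $m\ge1$ and a positive form $L$ of degree $2m$ such that, in $\mathbf R^4$, there is a conic pair of degree $\gamma$ for $\Lambda=\Delta^m$ and $A=L^2$.*

PROOF. Put $\sigma=1+\gamma$. Let $\mathcal S$ and $\mathcal C$ be the classes of real series in $\sin j\theta$ and in $\cos j\theta$, respectively, with $j$ odd. The operator $D=i\mathcal D:\mathcal S\to\mathcal C$ sends $\sin j\theta$ to $\lambda_j\cos j\theta$. It is an elliptic pseudodifferential operator of order $1+\sigma$, and we use the standard properties of such operators [9].

For $\phi\in\mathcal S$ and $0<\theta<\pi$, write $\phi=(\sin\theta)^\sigma\Phi(t)$ with $t=\cot\theta$; then $\Phi$ is even. We have $r^\sigma\phi=\operatorname{sgn}(x_2)|x_2|^\sigma\Phi(x_1/x_2)$. Substituting $x_1=sx_2$ in its Fourier integral and integrating first in $x_2$, we obtain

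$$D\phi=c_\sigma(\sin\theta)^{-2-\sigma}\Phi^\sharp(t),\qquad\Phi^\sharp=k*\Phi'',\qquad k(t)=\operatorname{sgn}(t)|t|^{-\sigma},$$

where $c_\sigma\ne0$, and $k$ is a principal value if $\sigma=1$. Off the support of $\Phi$,

$$\Phi^\sharp(t)=\sigma(1+\sigma)\int\Phi(s)\frac{\operatorname{sgn}(t-s)}{|t-s|^{2+\sigma}}\,ds.\tag{4.6}$$

This has negative derivative if $0\not\equiv\Phi\ge0$.

We shall say that an odd function $F$ has *pattern $t_*$*, where $1<t_*<2$, if

$$F<0\ \text{ on }(0,1)\cup(t_*,2),\qquad F>0\ \text{ on }(1,t_*)\cup(2,+\infty),\qquad\lim_{t\to+\infty}t^{2+\sigma}F(t)>0.$$

The angles with $|\cot\theta|\in\{1,2\}$ will be called *junctions*.

*Step 1: two functions with the same pattern.* Let $\Psi_0=(1-|t|)^+$. Let $\Psi_1$ be even, zero on $[-2,2]$, and positive and smooth outside. We require $\Psi_1=t-2$ just to the right of $2$, and $\Psi_1=(1+t^2)^{(\sigma-1)/2}$ for large $|t|$. The last condition means that the corresponding function of $\theta$ is $\sin\theta$ near $0$. Hence $\Psi_1^\sharp=O(t^{-2-\sigma})$ at infinity, while $\Psi_1^\sharp-k(t-2)$ is smooth near $2$.

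Since $\Psi_0^\sharp=k(t+1)-2k(t)+k(t-1)$, formula (4.6) shows that for small $\delta>0$ the function

$$\Psi=\Psi_0+\delta\Psi_1$$

has $\Psi^\sharp$ of some pattern $t_1$, with a simple zero at $t_1$.

For $c$ in a small closed interval centered at $t_1$, let $\Phi$ be the even function made of two tents of height $1$, supported on $\pm[1,2]$, with apexes at $\pm c$. The right tent contributes to $\Phi^\sharp$ the term

$$b_1k(t-1)-(b_1+b_2)k(t-c)+b_2k(t-2),\qquad b_1=\frac1{c-1},\quad b_2=\frac1{2-c}.$$

On $(1,2)\setminus\{c\}$ this has the sign of $c-t$ and modulus at least $2$. There the left tent contributes at most $1/4$. Using (4.6) on the remaining intervals, we see that $\Phi^\sharp$ has pattern $c$.

We now round off the apexes $0,\pm c$. To do so, replace the corresponding Dirac masses in $\Psi''$ and $\Phi''$ by $\varepsilon^{-1}\varrho(\cdot/\varepsilon)$, where $\varrho$ is an even mollifier, nonincreasing for $t>0$. The function $k_1=k*\varrho$ is odd and positive for $t>0$, with $k_1'(0)>0$ and $k_1\sim t^{-\sigma}$ at $+\infty$. Near an apex, a term $k(t)$ is replaced by $\varepsilon^{-\sigma}k_1(t/\varepsilon)$. For small $\varepsilon$ this produces exactly one zero near the apex, and the zero is simple.

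Thus $\Phi^\sharp$ and $\Psi^\sharp$ are now smooth away from the junctions and have patterns close to $c$ and $t_1$. All their zeros are simple.

*Step 2: correction at the junctions.* Choose $\mu_0>0$ smooth, even and $\pi$-periodic, constant near each junction, so that $W=\mu_0\phi-\psi$ is smooth. This is possible because $\Phi$ and $\Psi$ are linear on their own sides of the junctions. The zeros of $W$ are the junctions and $0,\pi$, and they are simple. Put

$$\mathcal L_\mu(\phi,\psi)=\mu D\phi-D\psi=D(\mu\phi-\psi)+[\mu,D]\phi.$$

Let $O$ be a closed symmetric neighborhood of the junctions near which $\mu_0$ is locally constant. On $O$ the commutator $[\mu_0,D]$ has a smooth kernel, so $g_0=\mathcal L_{\mu_0}(\phi,\psi)$ is smooth there.

Let $0\le\vartheta\le1$ be an even, $\pi$-periodic cutoff, supported in $O$ and equal to $1$ near the junctions. Let $E$ be the parametrix of $D$ defined by $E\cos j\theta=\lambda_j^{-1}\sin j\theta$ for $j\ge3$ and $E\cos\theta=0$. Given $g$ on $O$ with the symmetries of $\mathcal C$, put

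$$h=E(\vartheta g)+c_1\sin\theta+c_3\sin3\theta,$$

with $c_1,c_3$ chosen so that $h$ vanishes at the junctions. If $\chi$ is the indicator of $\{1\le|\cot\theta|\le2\}$, put

$$\phi_h=\phi+\chi h/\mu_0,\qquad\psi_h=\psi-(1-\chi)h.$$

On $O$ we then have

$$\mathcal L_{\mu_0}(\phi_h,\psi_h)=g_0+\vartheta g+R(\vartheta g),$$

where $R:L^2\to C^\infty(O)$ is linear, continuous and independent of $\vartheta$. If the support of $\vartheta$ is small, a Neumann series solves $g+R(\vartheta g)=-g_0$ in $C(O)$. The solution is smooth and bounded independently of $\vartheta$. Hence

$$\mathcal L_{\mu_0}(\phi_h,\psi_h)=(\vartheta-1)g\quad\text{on }O.\tag{4.7}$$

This is uniformly bounded, and vanishes near the junctions.

As the support of $\vartheta$ shrinks to the junctions, $\vartheta g\to0$ in every $L^q$, $q<\infty$. So $h\to0$ in $C^1$, and in $C^\infty$ away from the junctions. Thus $W+h$ has the same signs and simple zeros as $W$. Also $D\phi_h\to D\phi$ and $D\psi_h\to D\psi$ in $C^\infty$ away from the junctions.

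Near a junction $t_i$, on the side where $\Phi_h=0$, formula (4.6) gives, uniformly in $\vartheta$,

$$\operatorname{sgn}(t-t_i)\,\Phi_h^\sharp(t)\ge C^{-1}|t-t_i|^{-\sigma}-C.$$

By (4.7) the same holds there for $\Psi_h^\sharp$. On the other side we exchange the roles of the two functions. Therefore both $\Phi_h^\sharp$ and $\Psi_h^\sharp$ still have patterns close to $c$ and $t_1$, with simple zeros.

These constructions are uniform and continuous in $c$. By the intermediate value theorem, we can choose $c$ so that the two patterns coincide. We drop the index $h$. The quotient $\mu=D\psi/D\phi$ is now smooth, positive, even and $\pi$-periodic, and it equals $\mu_0$ near the junctions. Moreover $\mathcal L_\mu(\phi,\psi)=0$ as a distribution.

*Step 3: passage to a polynomial.* Let $Y$ be the space of pairs $(\phi',\psi')$ in $\mathcal S\cap H^1$ with $(1-\chi)\phi'=\chi\psi'=0$. The map $(\phi',\psi')\mapsto\mu\phi'-\psi'$ is an isomorphism of $Y$ onto a subspace of codimension two of $\mathcal S\cap H^1$. The commutator $[\mu,D]$ maps $H^1$ into $H^{1-\sigma}$, and depends continuously on $\mu\in C^l$ for a fixed large $l$. It follows that

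$$\mathcal L_\mu:Y\to\mathcal C\cap H^{-\sigma}$$

is a Fredholm operator.

Let $\nu=\sqrt\mu$. The products $\nu qD\phi$, where $q$ runs over the even $\pi$-periodic trigonometric polynomials, are dense in $\mathcal C\cap H^{-\sigma}$. Indeed, an element of $\mathcal C\cap H^\sigma\subset L^2$ which annihilates them must vanish wherever $D\phi$ is smooth and nonzero, that is, almost everywhere.

Hence there is a finite dimensional space of such $q$ for which the map

$$(\phi',\psi',q)\mapsto\mathcal L_{(\nu+q)^2}(\phi',\psi')$$

has surjective differential at $(\phi,\psi,0)$. By the implicit function theorem, it still has a nearby zero when $\nu$ is replaced by an even $\pi$-periodic trigonometric polynomial $\nu'$ close to $\nu$ in $C^l$.

Put $\mu'=(\nu'+q)^2$ and $W'=\mu'\phi'-\psi'$. Since $DW'=-[\mu',D]\phi'$, the function $W'$ is close to $\mu\phi-\psi$ in $H^2\subset C^1$. It vanishes at the junctions and at $0,\pi$. So it has the same signs as $\mu\phi-\psi$, and only simple zeros.

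*Step 4: passage to $\mathbf R^4$.* We can write $\nu'+q=L_0(\sin^2\theta,\cos^2\theta)$, where $L_0$ is a form of some degree $m\ge1$. For $(x_1,y)\in\mathbf R\times\mathbf R^3$ put

$$U=\frac{(r^\sigma\phi')(x_1,|y|)}{|y|},\qquad V=\frac{(r^\sigma\psi')(x_1,|y|)}{|y|},\qquad L(\xi)=L_0(\xi_1^2,\xi_2^2+\xi_3^2+\xi_4^2).$$

The correspondence $F\mapsto F(x_1,|y|)/|y|$, for $F$ odd in $x_2$, transforms $\partial_2^2$ into $\Delta_y$. This holds also for distributions, as one sees by using test functions radial in $y$. Lemma 4.2 now gives $L^2U=\Delta^{2m}V$, and $(U,V)$ is a conic pair of degree $\sigma-1=\gamma$.

## 5. – Applications.

**a)** We begin with the regularity that always holds. The proof is an interpolation argument in the manner of Meyers [7].

**THEOREM 5.1.** *There is $p_0=p_0(A,\Lambda)>2$ such that, if $2\le p<p_0$ and $f\in W^{1-2m,p}(\Omega)$, the solution of (1.1) belongs to $W^{2m+1,p}_{\rm loc}(\Omega)$. In particular, if $n=2$ and $f$ is bounded, the derivatives of order $2m$ are locally Hölder continuous.*

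PROOF. Let $T$ be the multiplier $(1+A(\xi))/(1+\Lambda(\xi)^2)$. For small $\tau>0$, the operator $I-\tau T$ has norm less than $1$ on $L^2$. By Mikhlin's theorem and interpolation, it has norm less than $1$ on $L^q$ for $2\le q<p_0$, with some $p_0>2$.

Take $U,V$ from Lemma 2.1, so that $\Lambda^2V=AU-\Lambda f$. Suppose that $U,V\in L^q_{\rm loc}$ with $2\le q\le p$, and let $0\le\eta\in C_c^\infty(\Omega)$. Then

$$(1+A)(\eta U)-(1+\Lambda^2)(\eta V)\in W^{1-4m,q}(\mathbf R^n),$$

so $G=T(\eta U)-\eta V$ belongs to $W^{1,q}(\mathbf R^n)$. By (2.1),

$$\eta U=\Pi\big((I-\tau T)(\eta U)+\tau G\big),$$

where $\Pi$ is the truncation from below at $\alpha\eta$ and, if $\beta$ is finite, from above at $\beta\eta$. Writing $\delta_h$ for the increment by a vector $h$, we get

$$\|\delta_h(\eta U)\|_q\le\|I-\tau T\|_{L^q\to L^q}\,\|\delta_h(\eta U)\|_q+C|h|.$$

Thus $U,V\in W^{1,q}_{\rm loc}$. Starting from $q=2$, Sobolev's embedding leads to $q=p$ in finitely many steps. The ellipticity of $\Lambda$ completes the proof.

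**b)** We next show that smooth data do not restore Torelli's conclusion.

**THEOREM 5.2.** *Let $\Omega\subset\mathbf R^n$ and $\alpha<0<\beta$ be arbitrary. In each of the following cases there is $f\in C_c^\infty(\Omega)$ for which the solution of (1.1) behaves as stated.*

(i) *$n=2$, $\Lambda=\Delta^2$ and, for a suitable $\varepsilon\in(0,1)$,*

$$a(v,v)=\int_\Omega\varepsilon(\Delta^2v)^2+(1-\varepsilon)\,|\nabla(3\partial_1^2\partial_2-\partial_2^3)v|^2\,dx.$$

*Then $u\notin W^{5,p}_{\rm loc}(\Omega)$ for all large $p$.*

(ii) *$n=6$, $\Lambda=\Delta$ and, with $b$ as in Lemma 4.1,*

$$a(v,v)=\int_\Omega(\Delta_yv+b^4\Delta_zv)^2\,dx.$$

*Then $\Delta u$ has no continuous representative.*

(iii) *$n=4$, $\Lambda=\Delta^m$ and $a(v,v)=\int_\Omega(Lv)^2\,dx$, for a suitable $m$ and a suitable elliptic operator $L$ of order $2m$. Then $\Delta^mu$ has no continuous representative.*

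PROOF. Apply Lemmas 3.1 and 3.2 to the pairs of Lemmas 4.3, 4.1 and 4.4 (the last with $\gamma=0$). These pairs are bounded in $B_1$. Near an interior point $x_0$ we obtain $\Lambda u=\alpha+cU(x-x_0)$ with $c>0$.

In case (i), $U$ is homogeneous of degree $\sigma\in(0,1)$, so $\nabla U\notin L^p(B_1)$ for $p\ge2/(1-\sigma)$. In the other cases, $U$ is nonconstant and homogeneous of degree $0$.

**c)** Finally, no exponent $p>2$ in Theorem 5.1 works for all orders and forms.

**THEOREM 5.3.** *Let $n=4$ and $2<p<4$. There are $m$ and an elliptic operator $L$ of order $2m$ with the following property. For $\Lambda=\Delta^m$, $a(v,v)=\int(Lv)^2$ and arbitrary $\Omega$ and $\alpha<0<\beta$, there is $f\in W^{1-2m,p}(\Omega)$ such that $u\notin W^{2m+1,p}_{\rm loc}(\Omega)$.*

*If $\beta=+\infty$, one can take $f\in C_c^\infty(\Omega)$, with $\Delta^mu$ unbounded near an interior point.*

PROOF. Use Lemma 4.4 with $\gamma=1-4/p$, so that $|\nabla U|^p$ is homogeneous of degree $-4$. If $\beta=+\infty$, Lemmas 3.1 and 3.2 give the result at once.

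Let $\beta$ be finite. With the functions of Lemma 3.1 and $\rho<1/4$, put

$$U^\rho=\tilde U-\rho^\gamma\tilde U(\cdot/\rho).$$

Define $V^\rho,g_1^\rho,g_2^\rho$ in the same way, and $w^\rho$ with the factor $\rho^{\gamma+4m}$. Relations (3.1) are preserved, and $0\le U^\rho\le U$, $0\le V^\rho\le V$. The functions $U^\rho,V^\rho,g_i^\rho$ are bounded by $C\rho^\gamma$, and

$$\|\nabla g_i^\rho\|_p\le C,\qquad\|\nabla U^\rho\|_p^p\ge C^{-1}\log(1/\rho).$$

Choose disjoint balls $B_{R_j}(x_j)\subset B_1$ with $R_j^4=c/(j\log^2j)$, $j\ge2$; this is possible for small $c$. Define $\rho_j$ by $\rho_j^\gamma=1/R_j$. Form the sum

$$\sum_jR_j\,U^{\rho_j}\big((x-x_j)/R_j\big)$$

and the corresponding sums for $V^\rho$, $g_i^\rho$ and $w^\rho$, the last with the factor $R_j^{1+4m}$.

The sums for $U^\rho$ and $V^\rho$ are bounded. Those for $g_i^\rho$ belong to $W^{1,p}$, because $\sum R_j^4<\infty$. That for $w^\rho$ converges in $H^{4m}$, by (3.1). The sum for $U^\rho$ is not in $W^{1,p}$, because $\sum R_j^4\log(1/R_j)=\infty$. Lemma 3.2 concludes the proof.

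**REMARK 5.1.** In all these examples $u$ and its multiplier have compact support. Hence $u$ remains a solution when $H_0^{2m}$ is replaced by any larger subspace of $H^{2m}$, as allowed in [10]. For the same reason one may add variables $x''$ on which $u$ does not depend, imposing periodic conditions in $x''$, adding $|\xi''|^{4m}$ to $A$, and taking $\Lambda=\Delta^m$ in all the variables. In this form, case (i) of Theorem 5.2 gives a counterexample in every dimension $n\ge2$, and case (iii) gives a discontinuity in every dimension $n\ge4$.

**REMARK 5.2.** Our proof does not estimate the order $m$ in Lemma 4.4. Three questions are left open: whether $\Lambda u$ is always continuous when $n=3$ and $f$ is smooth; whether $\Delta u$ is locally Lipschitz for all fourth order problems in the plane with smooth $f$; and what the best universal Sobolev exponent is when $\beta$ is finite and $f$ is smooth.
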